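# A short proof of the HJB characterization of a minimax problem with additive final cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aragone, Di Marco and González embedded a finite horizon minimax control problem with additive final cost in an auxiliary problem. They characterized its optimal cost as the unique viscosity solution of a discontinuous, nonlocal Hamilton-Jacobi-Bellman (HJB) system. We give a short, self-contained proof of this theorem under their hypotheses (bounded Lipschitz data and a compact control set), the final condition being attained continuously. Existence is obtained by sampling a nearly optimal control at one instant, without convexification. Uniqueness rests on one explicit barrier, which localizes all the variables, makes the differential inequality strict and excludes the nonlocal term. The resulting comparison principle for semicontinuous sub- and supersolutions needs no boundedness or growth condition on them.

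**Key words:** *minimax problem, Hamilton-Jacobi-Bellman equation, viscosity solution, comparison principle*

**AMS Classification:** 49K35, 49L20, 49L25

# 1 Introduction

A controlled process is often judged by the worst value that some quantity takes along the trajectory. Barron and Ishii [4] found the Bellman equation for this criterion. Its Hamiltonian is discontinuous, because the controls that enter it depend on the level of the cost. Semicontinuous solutions are studied in [5], numerical approximation in [10], and extensions to games and to max-plus control in [14, 12].

When a final cost is added to the maximum, time and state no longer carry enough information for dynamic programming. Aragone, Di Marco and González [1] adjoined a variable $\rho$ that records the past maximum. Their main result [1, Theorems 4.1 and 4.2] identifies the optimal cost of the enlarged problem with the unique viscosity solution of an HJB system, in which a nonlocal term accounts for the jumps of $\rho$. Di Marco and González returned to existence and uniqueness for this problem in [11]. Related criteria have been characterized through other equations: oblique derivative problems for the running maximum of a diffusion [3, 7], and the equation of an auxiliary differential game [6]. We follow the formulation of [1], and our detailed comparison of proofs is with that text.

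Here we prove the theorem of [1] by means of two simplifications.

- *One instant of a nearly optimal control is enough.* A control value taken at a well-chosen instant gives, in the limit, both inequalities needed for the supersolution property. This replaces the averaged velocities, convex hulls and probability measures of [1].
- *One barrier is enough.* We use the reciprocal of a function that vanishes on a hyperboloid and increases strictly along all trajectories and all jumps of $\rho$. It replaces three separate penalty terms of [1], as well as the auxiliary argument that relocates the extremum to deal with the nonlocal term.

The other ingredients are known. From [1] we keep the ideas of evaluating the subsolution at a slightly higher level $\rho$ than the supersolution, and of raising both levels together. Doubling of variables and localization on cones go back to Crandall and Lions [9]. For comparison without growth conditions in the case of continuous Hamiltonians, see also [2, Theorem A.1]. The shifted quadratic penalty is Soner's [15], and the argument showing that it tends to zero is that of [8, Lemma 3.1]. Excluding a nonlocal obstacle by a strict perturbation is familiar in impulse control [13]. Asking one control value to satisfy two inequalities parallels the quasivariational inequality of [12]. No result of these papers is used in our proofs.

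The problem is stated in §2 and the auxiliary problem in §3. The HJB system and the proofs of existence and uniqueness occupy §4.

# 2 The optimization problem

## 2.1 Presentation of the problem

Let $\mathcal A$ be the set of measurable maps $\alpha:[0,T]\to A$. Given $t\in[0,T)$, $x\in\mathbb R^m$ and $\alpha\in\mathcal A$, the state $y(\cdot)$ solves

$$y'(s)=g(s,y(s),\alpha(s))\quad\text{for a.e. }s\in(t,T),\qquad y(t)=x .$$

The optimal cost is

$$u(t,x)=\inf_{\alpha\in\mathcal A}\Big\{\operatorname*{ess\,sup}_{s\in(t,T)}f(s,y(s),\alpha(s))+\Psi(y(T))\Big\}.$$

## 2.2 General assumptions

The hypotheses of [1] are in force throughout, in the following form.

$(H_1)$ $g:[0,T]\times\mathbb R^m\times A\to\mathbb R^m$ is continuous, Lipschitz in $(t,x)$ uniformly in $a$, and $|g|\le M_g$.

$(H_2)$ $f:[0,T]\times\mathbb R^m\times A\to\mathbb R$ is continuous, Lipschitz in $(t,x)$ uniformly in $a$, and $m_f\le f\le M_f$.

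$(H_3)$ $\Psi:\mathbb R^m\to\mathbb R$ is bounded and Lipschitz.

$(H_4)$ $A$ is a nonempty compact metric space.

We denote by $L$ a common Lipschitz constant of $f$ and $g$ for the Euclidean norm.

# 3 Auxiliary problem

## 3.1 Auxiliary variable and notation

For $X=(t,x,\rho)\in[0,T]\times\mathbb R^m\times\mathbb R$ we write

$$f(X,a)=f(t,x,a),\qquad \Psi(X)=\Psi(x),\qquad G(X,a)=(1,g(t,x,a),0).$$

These functions do not depend on $\rho$. We also set $e=(0,0,1)$.

A control $\alpha$ generates the path $Z(s)=(s,y(s),\rho)$, which solves $Z'=G(Z,\alpha)$, $Z(t)=X$. Note that $\rho$ stays constant along it. For $t<T$ let

$$R(X,\alpha)=\max\Big\{\rho,\ \operatorname*{ess\,sup}_{s\in(t,T)}f(Z(s),\alpha(s))\Big\},\qquad J(X,\alpha)=R(X,\alpha)+\Psi(Z(T)).$$

The auxiliary optimal cost of [1] is $v(X)=\inf_{\alpha\in\mathcal A}J(X,\alpha)$, completed at the final time by

$$v(T,x,\rho)=\max\Big\{\rho,\ \min_{a\in A}f(T,x,a)\Big\}+\Psi(x).\tag{1}$$

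The original cost is recovered as $u(t,x)=v(t,x,m_f)$.

## 3.2 Properties of the optimal cost $v$

- *$v$ is non-decreasing in $\rho$, and bounded when $\rho$ ranges over a bounded set.*

  Both facts are immediate from the definition, since $f$ and $\Psi$ are bounded.

- *$v$ is Lipschitz on $[0,T]\times\mathbb R^m\times\mathbb R$.*

  The substitution $s=t+(T-t)\tau$ gives
  $$v(X)=\inf_{\alpha:[0,1]\to A}\Big[\max\Big\{\rho,\ \operatorname*{ess\,sup}_{\tau\in(0,1)}f(\zeta(\tau),\alpha(\tau))\Big\}+\Psi(\zeta(1))\Big],$$
  where $\alpha$ is measurable, $\zeta'=(T-t)\,G(\zeta,\alpha)$ and $\zeta(0)=X$. The formula also holds for $t=T$, where it reduces to (1). For two initial points $X,\hat X$ and the same $\alpha$, Gronwall's inequality yields $|\zeta-\hat\zeta|\le(2+M_g)\exp(LT)\,|X-\hat X|$. So the bracket is Lipschitz in $X$ uniformly in $\alpha$, and its infimum is Lipschitz.

# 4 Hamilton-Jacobi-Bellman equation

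With the convention $\inf\emptyset=+\infty$, the Hamiltonians of [1] are

$$\begin{aligned}
H(X,p)&=\inf\{p\cdot G(X,a):\ f(X,a)<\rho\},\\
H_*(X,p)&=\inf\{p\cdot G(X,a):\ f(X,a)\le\rho\},\\
H_A(X,z)&=\inf\{z(t,x,f(X,a))-z(X):\ f(X,a)>\rho,\ \ z(t,x,f(X,a))\le z(X)\}.
\end{aligned}$$

The HJB system is

$$\min\{H_A(X,v),\,H(X,\nabla v)\}\ge0,\qquad \min\{H_A(X,v),\,H_*(X,\nabla v)\}\le0 .\tag{2}$$

Let $Q=(0,T]\times\mathbb R^m\times\mathbb R$. We spell out the definition of viscosity solution given in [1]. In it, $X=(t,x,\rho)$ is any point with $0<t<T$, and $\Phi$ is any function of class $C^1$ near $X$. By means of a cut-off, it is equivalent to use globally defined test functions.

- A function $w:Q\to\mathbb R$ is a *subsolution* if it is upper semicontinuous, non-decreasing in $\rho$, and $H(X,\nabla\Phi(X))\ge0$ whenever $\Phi-w$ has a local minimum at $X$. The inequality means that
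  $$\nabla\Phi(X)\cdot G(X,a)\ge0\quad\text{for every }a\in A\text{ with }f(X,a)<\rho.\tag{3}$$

- A function $z:Q\to\mathbb R$ is a *supersolution* if it is lower semicontinuous and $\min\{H_A(X,z),H_*(X,\nabla\Phi(X))\}\le0$ whenever $\Phi-z$ has a local maximum at $X$. Since $A$ is compact, the inequality means that some $a\in A$ satisfies either
  $$f(X,a)>\rho\quad\text{and}\quad z(t,x,f(X,a))\le z(X),\tag{4}$$
  or
  $$f(X,a)\le\rho\quad\text{and}\quad\nabla\Phi(X)\cdot G(X,a)\le0.\tag{5}$$

- A *solution* is a function that is both a subsolution and a supersolution and takes the final values (1).

Two comments relate this to [1]. First, [1] also requires $w$ to be bounded above, and $z$ below, for $\rho$ in bounded sets. The function $v$ has these bounds by §3.2, and omitting them only strengthens the uniqueness statement.

Second, [1] leaves implicit the sense in which the final values are attained. We use the standard one, by requiring semicontinuity up to $t=T$. Some such requirement is necessary, since adding a constant to $v$ on $\{t<T\}$ does not affect (3)–(5).

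## 4.1 The optimal cost as a viscosity solution

**Theorem 4.1** *Under $(H_1)$–$(H_4)$, the function $v$ is a viscosity solution of (2) with final condition (1).*

**Proof.** In view of §3.2, only the conditions on test functions remain to be checked. Below, $h\in(0,T-t)$ is small. On $[t,t+h]$, every path issued from $X$ stays within distance $(1+M_g)h$ of $X$.

*Subsolution.* Let $\Phi-v$ have a local minimum at $X$, and let $f(X,a)<\rho$. Apply the constant control $a$ on $[t,t+h]$. Then $f(Z(s),a)<\rho$ on this interval, so $J(X,\alpha)=J(Z(t+h),\alpha)$ for every continuation $\alpha$. Taking the infimum over continuations gives $v(X)\le v(Z(t+h))$, and hence

$$\Phi(Z(t+h))-\Phi(X)\ge v(Z(t+h))-v(X)\ge0 .$$

Dividing by $h$ and letting $h\to0$, we obtain (3).

*Supersolution.* Let $\Phi-v$ have a local maximum at $X$. Choose $\alpha$ with $J(X,\alpha)\le v(X)+h^2$, let $Z(s)=(s,y(s),\rho)$ be its path, and put $R=R(X,\alpha)$. Using the same control from time $s$ onwards shows that

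$$v(s,y(s),r)\le R+\Psi(y(T))\le v(X)+h^2\qquad\text{for all }s\in(t,T),\ r\le R.\tag{6}$$

In particular, with $s=t+h$ and $r=\rho$,

$$\int_t^{t+h}\nabla\Phi(Z(s))\cdot G(Z(s),\alpha(s))\,ds=\Phi(Z(t+h))-\Phi(X)\le v(Z(t+h))-v(X)\le h^2 .$$

So the integrand is at most $h$ on a set of positive measure. Moreover, $f(Z(s),\alpha(s))\le R$ almost everywhere. Pick an instant $s_h\in(t,t+h)$ at which both inequalities hold, and set $Z_h=Z(s_h)$, $y_h=y(s_h)$, $a_h=\alpha(s_h)$. Using (6) once more, we have

$$\nabla\Phi(Z_h)\cdot G(Z_h,a_h)\le h,\qquad v\big(s_h,y_h,\max\{\rho,f(Z_h,a_h)\}\big)\le v(X)+h^2 .$$

As $h\to0$ we have $Z_h\to X$, and $a_h\to a\in A$ along a sequence. By continuity,

$$\nabla\Phi(X)\cdot G(X,a)\le0,\qquad v\big(t,x,\max\{\rho,f(X,a)\}\big)\le v(X).$$

If $f(X,a)\le\rho$, the first inequality gives (5). Otherwise the second gives (4). □

## 4.2 Uniqueness of the viscosity solution

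**Theorem 4.2** *Assume $(H_1)$–$(H_4)$. If $w$ is a subsolution, $z$ is a supersolution and $w\le z$ on $\{t=T\}$, then $w\le z$ in $Q$. Consequently, $v$ is the only viscosity solution of (2) in $Q$ with final condition (1).*

**Proof.** Suppose that $w(X_0)>z(X_0)$ at some $X_0\in Q$.

*The barrier.* Define

$$\ell(X)=t-c\sqrt{1+|x|^2+(\rho-M_f)^2},$$

where $c>0$ is so small that $\ell(X_0)>0$ and $cM_g\le\frac12$. The set $K=\{X\in Q:\ell(X)\ge0\}$ is compact and contained in $\{t\ge c\}$. On $K$ put $b=\beta/\ell$, with $b=+\infty$ where $\ell=0$. We fix $\beta>0$ so small that $(w-z-b)(X_0)>0$. Then

$$\mu:=\max_K\,(w-z-b)>0 .$$

Since $\nabla\ell\cdot G\ge1-cM_g\ge\frac12$ and $\ell\le T$,

$$\nabla b(X)\cdot G(X,a)\le-\frac{\beta}{2T^2}\qquad\text{whenever }\ell(X)>0,\ a\in A.\tag{7}$$

*The maximum point.* Let $\kappa=L+1$ and $0<\varepsilon<c$. Consider

$$F_\varepsilon(X,d)=w(Y)-z(X)-b(X)-|d|^2,\qquad\text{where }Y=X+\varepsilon(d+\kappa e),$$

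for $X\in K$ and $d\in\mathbb R^{m+2}$ such that $|d|\le1$ and $Y\in Q$. This domain is compact, because the time coordinate of $Y$ is at least $c-\varepsilon>0$. Being upper semicontinuous, $F_\varepsilon$ attains its maximum at some $(X_\varepsilon,d_\varepsilon)$. We call $Y_\varepsilon$ the corresponding point $Y$. Taking $d=0$ and using the monotonicity of $w$, we see that the maximum is at least $\mu$.

Along a sequence $\varepsilon\to0$ we have $(X_\varepsilon,d_\varepsilon)\to(\bar X,\bar d)$, and then $Y_\varepsilon\to\bar X$. By semicontinuity,

$$\mu\le(w-z-b)(\bar X)-|\bar d|^2\le\mu-|\bar d|^2 .$$

Thus $d_\varepsilon\to0$ and $(w-z-b)(\bar X)>0$. The latter shows that $\ell(\bar X)>0$ and that $\bar X$ does not lie on $\{t=T\}$.

Hence, for small $\varepsilon$ in the sequence, $(X_\varepsilon,d_\varepsilon)$ is interior to the domain, and $(X_\varepsilon,Y_\varepsilon)$ is an unconstrained local maximum of

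$$(X,Y)\longmapsto w(Y)-z(X)-b(X)-P(X,Y),\qquad P(X,Y)=\Big|\frac{Y-X}{\varepsilon}-\kappa e\Big|^2 .$$

Put $p=2d_\varepsilon/\varepsilon$. Then $P(X_\varepsilon,\cdot)$ is a test function for $w$ at $Y_\varepsilon$, with gradient $p$. Likewise $-b-P(\cdot,Y_\varepsilon)$ is a test function for $z$ at $X_\varepsilon$, with gradient $p-\nabla b(X_\varepsilon)$. So some $a\in A$ satisfies (4) or (5) at $X_\varepsilon=(t,x,\rho)$.

*Alternative (4) is impossible.* Suppose it holds, and let $h=f(X_\varepsilon,a)-\rho>0$. Since $\rho<\rho+h\le M_f$, we have $\ell(X_\varepsilon+he)>\ell(X_\varepsilon)$. So $(X_\varepsilon+he,d_\varepsilon)$ belongs to the domain of $F_\varepsilon$, and

$$b(X_\varepsilon+he)<b(X_\varepsilon),\qquad z(X_\varepsilon+he)\le z(X_\varepsilon),\qquad w(Y_\varepsilon+he)\ge w(Y_\varepsilon).$$

This gives $F_\varepsilon(X_\varepsilon+he,d_\varepsilon)>F_\varepsilon(X_\varepsilon,d_\varepsilon)$, which contradicts maximality.

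*The contradiction.* Therefore (5) holds. Together with (7), it gives

$$f(X_\varepsilon,a)\le\rho,\qquad p\cdot G(X_\varepsilon,a)\le-\frac{\beta}{2T^2}.\tag{8}$$

The $(t,x)$ components of $X_\varepsilon$ and $Y_\varepsilon$ are at distance at most $\varepsilon|d_\varepsilon|<\varepsilon$. Hence $f(Y_\varepsilon,a)\le\rho+L\varepsilon$. The last coordinate of $Y_\varepsilon$ is strictly greater than $\rho+(\kappa-1)\varepsilon=\rho+L\varepsilon$. So (3) applies at $Y_\varepsilon$ with this same $a$, and $p\cdot G(Y_\varepsilon,a)\ge0$. Combining this with (8),

$$\frac{\beta}{2T^2}\le p\cdot\big(G(Y_\varepsilon,a)-G(X_\varepsilon,a)\big)\le\frac{2|d_\varepsilon|}{\varepsilon}\,L\varepsilon|d_\varepsilon|=2L|d_\varepsilon|^2 .$$

The right-hand side tends to $0$ while $\beta$ is fixed, a contradiction. Hence $w\le z$ in $Q$.

Two solutions agree at $t=T$, so each is below the other. By Theorem 4.1, every solution equals $v$. □

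**Note 4.1** The correspondence with the proof in [1] is as follows.

- The choice of the instant $s_h$ replaces the convexification in [1, (22)–(28)].
- The barrier $b$ replaces the two time penalties and the spatial cut-off in [1, (32)]. It also keeps the maximum point away from any artificial boundary in $\rho$. Only one parameter tends to zero.
- Because the hyperboloid is centred at the level $\rho=M_f$, every jump strictly lowers $b$. The selection of a maximal jump in [1, Note 4.1] is therefore unnecessary.
- No uniform modulus of semicontinuity as in [1, (31)] is used. A general upper semicontinuous function does not have one.

# Conclusions

For bounded Lipschitz data and a compact control set, the characterization of the auxiliary optimal cost stated in [1] follows from the definitions by Gronwall's inequality and elementary compactness. The nonlocal term costs only a few lines in each half of the proof. In the existence part, it is handled by the same control value as the differential term. In the uniqueness part, it is excluded by the same barrier that provides compactness, and this barrier also removes the need for bounds on the sub- and supersolutions.

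# References

[1] Aragone L.S., S.C. Di Marco and R.L.V. González, *Solution of a minimax problem with additive final cost*, Rapport de Recherche N°3394, INRIA, Rocquencourt (1998).

[2] Barles G., O. Ley, T.-T. Nguyen and T. Phan, *Large time behavior of unbounded solutions of first-order Hamilton-Jacobi equations in the whole space*, arXiv:1709.08387 (2017).

[3] Barron E.N., *The Bellman equation for control of the running max of a diffusion and applications to look-back options*, Applicable Analysis, **48**, 205-222 (1993).

[4] Barron E.N. and H. Ishii, *The Bellman equation for minimizing the maximum cost*, Nonlinear Analysis, **13**, 1067-1090 (1989).

[5] Barron E.N. and W. Liu, *Semicontinuous solutions for Hamilton-Jacobi equations and the $L^\infty$ control problem*, Applied Math. Optim., **34**, 325-360 (1996).

[6] Bettiol P. and F. Rampazzo, *($L^\infty$ + Bolza) control problems as dynamic differential games*, NoDEA, **20**, 895-918 (2013).

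[7] Bokanowski O., A. Picarelli and H. Zidani, *Dynamic programming and error estimates for stochastic control problems with maximum cost*, Applied Math. Optim., **71**, 125-163 (2015).

[8] Crandall M.G., H. Ishii and P.-L. Lions, *User's guide to viscosity solutions of second order partial differential equations*, Bull. Amer. Math. Soc., **27**, 1-67 (1992).

[9] Crandall M.G. and P.-L. Lions, *Viscosity solutions of Hamilton-Jacobi equations*, Trans. Amer. Math. Soc., **277**, 1-42 (1983).

[10] Di Marco S.C. and R.L.V. González, *Minimax optimal control problems. Numerical analysis of the finite horizon case*, ESAIM: M2AN, **33**, 23-54 (1999).

[11] Di Marco S.C. and R.L.V. González, *On a system of Hamilton-Jacobi-Bellman inequalities associated to a minimax problem with additive final cost*, Int. J. Math. Math. Sci., **2003, 72**, 4517-4538 (2003).

[12] Fleming W.H., H. Kaise and S.-J. Sheu, *Max-plus stochastic control and risk-sensitivity*, arXiv:0901.3007 (2009).

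[13] Ishii K., *Viscosity solutions of nonlinear second order elliptic PDEs associated with impulse control problems*, Funkcialaj Ekvacioj, **36**, 123-141 (1993).

[14] Serea O.-S., *Équations d'Hamilton–Jacobi liées aux jeux différentiels avec coût de type supremum*, C. R. Acad. Sci. Paris, Série I, **344**, 743-748 (2007).

[15] Soner H.M., *Optimal control with state-space constraint I*, SIAM J. on Control and Optimization, **24**, 552-561 (1986).
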